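# Retry Scheduling Near a Gilbert Fit: One Bit Decides Between Sorted and Balanced Attempts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gilbert fit does not determine the survival-time risk of a bursty link. This paper asks whether it nevertheless determines how a transmission budget should be spent. We consider the second-order Markov channels sharing the fit, a survival time $D$, a budget proportional to $D$, and missions of $o(D^2)$ slots with acknowledgment feedback. If loss persistence is at most its fitted value, time sharing between two periodic schedules attains the optimal risk exponent. In a neighborhood of any positively correlated fit, a single bit identifies a policy with the optimal exponent at every budget rate. The retry gaps should be interleaved as evenly as possible if persistence exceeds its fitted value, and sorted otherwise. Unless the mean gap is an integer, no policy attains the optimal exponent on both sides. Even interleaving also attains it on every monotone channel, however far from the fit, once the budget is tight enough.

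**Index Terms.** Survival time, Markov channel models, retry scheduling, identifiability, balanced words, matrix products.

## I. Introduction

A control application fails when its link delivers no update for too many consecutive slots. A transmitter that cannot afford an attempt in every slot must choose where to place its attempts, and it usually bases this choice on a Gilbert model [2]. Zheng, Xu, Hofmann, and Fitzek [1] showed that the second-order channels sharing a Gilbert fit form a box with two coordinates, loss persistence and loss relapse. Under a budget, both coordinates affect the risk, and no scalar ranks the channels under all schedules.

For the Gilbert model itself, equally spaced copies of a packet are optimal [3]. When equal spacing is impossible in discrete time, balanced sequences often take its place, as in routing [4], [5] and Kalman filtering [6]. They also maximize the growth of products of certain pairs of $2\times2$ matrices [7]–[10] and give shortest geodesics on a punctured torus [11]. For finitely many dominated, nonoverlapping $2\times2$ matrices, minimizing sequences have zero entropy [12]. A scheduler, however, chooses among infinitely many matrices, one per gap length, and the fit leaves these matrices undetermined. This raises a question: *how much must be known beyond the fit to identify an optimal schedule, even if its risk remains unknown?*

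The key observation is that all the matrices of a second-order channel are self-adjoint for one quadratic form. The signature of this form changes exactly at the fitted persistence and does not depend on relapses. Mixing different gaps therefore helps on one side of the fit and hurts on the other, while the fit itself is indifferent to their order.

Our contributions concern second-order channels. (i) We determine the optimal closed-loop risk exponent, for missions of $o(D^2)$ slots, whenever persistence is at most its fitted value. (ii) Above that value, we show that balanced attempts attain the optimal exponent at every budget rate near a positively correlated fit, and at sufficiently small rates on every monotone channel. (iii) In these two cases, the exponent has a dense set of corners at small rates. (iv) Near such a fit, one additional bit suffices to attain the optimal exponent, and it is necessary unless the mean gap is an integer.

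## II. System Model and Problem Statement

### A. Channel and Compatible Class

We use the model of [1] with fitted order one and true order two. The outcomes $\gamma_t\in\{0,1\}$, with $0$ denoting loss, form a stationary process. The success probability after the context $w\in\{0,1\}^2$ is $p(w)\in[\eta,1-\eta]$, where $\eta>0$. Let $P$ be the $4\times4$ transition matrix of the contexts, $\nu$ the three-block law, and $c$ the one- and two-block laws.

The *compatible class* consists of all such channels with a given $c$. It is a box in the coordinates $\rho=1-p(00)$ and $b=p(01)$. The fitted first-order channel has persistence and correlation
$$\rho_{\rm nom}=\frac{c(00)}{c(0)},\qquad \lambda_0=\frac{c(00)}{c(0)}-\frac{c(10)}{c(1)}.$$
We call a channel *monotone* if $p(w)$ strictly increases whenever a $0$ in $w$ is replaced by a $1$. This implies $\rho>\rho_{\rm nom}$.

### B. Survival Time, Budget, and Retry Patterns

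A policy makes at most $B$ attempts in $T\ge D$ slots and learns each attempted outcome immediately. Its risk $R$ is the probability that some $D$ consecutive slots contain no successful attempt. Let $R^*$ be the least risk achievable when the channel is known. Asymptotic statements refer to
$$D\to\infty,\qquad B=\lfloor rD\rfloor,\qquad D\le T=o(D^2),$$
with a fixed *budget rate* $r\in(0,1]$.

A *pattern* $x=g_1\cdots g_n$ lists the gaps between $n+1$ attempts. It has length $|x|=n$ and span $\|x\|=\sum g_i$. Let $Z(x)$ be the probability that all its attempts fail, given that the first one does. With
$$Q_g(i,j)=\Pr(\gamma_{g-1}=j,\gamma_g=0\mid\gamma_{-1}=i,\gamma_0=0),$$
$Q_x=Q_{g_1}\cdots Q_{g_n}$, and $\mathbf c=(c(00),c(10))^\top$, we have $c(0)Z(x)=\mathbf c^\top Q_x\mathbf 1$. We write $\operatorname{sp}$ for the spectral radius, $\sigma(x)=\operatorname{sp}Q_x$, and $\sigma_g=\operatorname{sp}Q_g$.

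The second column of $Q_1$ vanishes, whereas $Q_g$ is positive for $g\ge2$. In particular, $Q_1$ commutes with no other $Q_g$.

For $s\ge n$, the *balanced* pattern $\operatorname{bal}(n,s)$ attempts at the times $\lfloor is/n\rfloor$, $0\le i\le n$. The *sorted* pattern $\operatorname{srt}(n,s)$ has the same gaps in decreasing order. For example, $\operatorname{bal}(5,12)=22323$ and $\operatorname{srt}(5,12)=33222$.

### C. Symmetry of the Compatible Class

Define
$$W(i,j)=\frac{\nu(i0j)}{c(i0)c(0j)},\qquad N_g(i,j)=\Pr(\gamma_0=0,\gamma_1=i,\gamma_{g-1}=j,\gamma_g=0).$$
Then $W$ is positive, $W\mathbf c=\mathbf 1$, and $N_g\to\mathbf c\mathbf c^\top$ as $g\to\infty$.

**Lemma 1 (Symmetric factorization).** *The matrices $W$ and $N_g$ are symmetric, $Q_g=WN_g$, and $\det W$ has the sign of $\rho-\rho_{\rm nom}$. If $x=x_1\cdots x_k$ is a concatenation of $k$ patterns, then $Z(x)$, $\sigma(x)$, and both row sums of $Q_x$ lie in*
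$$\Big[\eta^{k}\prod_i\sigma(x_i),\ \eta^{-k}\prod_i\sigma(x_i)\Big].\tag{1}$$

*Proof.* Stationarity gives $c(01)=c(10)$, $\nu(001)=c(00)-\nu(000)=\nu(100)$, and likewise $\nu(011)=\nu(110)$. The probability of a longer word is a product of values of $\nu$ divided by values of $c$, so it is invariant under reversal. This proves symmetry. Conditioning on $\gamma_1$ gives $Q_g=WN_g$. Since $\nu(101)=c(01)-\nu(001)$,
$$\nu(000)\nu(101)-\nu(001)^2=c(0)c(00)(\rho-\rho_{\rm nom}).$$

Conditioning on $\gamma_1$ also shows that the two row sums of $Q_{x_i}$ are averages of the same two numbers, with weights at least $\eta$. Their ratio thus lies in $[\eta,1/\eta]$, and $\sigma(x_i)$ lies between them. Hence $\eta\sigma(x_i)\mathbf 1\le Q_{x_i}\mathbf 1\le\eta^{-1}\sigma(x_i)\mathbf 1$. Iterating bounds the row sums of $Q_x$, and both $Z(x)$ and $\sigma(x)$ lie between these. ∎

### D. The Optimal Risk Exponent

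Put $\ell_r(x)=\max\{\|x\|,|x|/r\}$ and
$$E(r)=\inf_x\frac{\log\sigma(x)}{\ell_r(x)}.$$
Since $\eta^{|x|}\le\sigma(x)<1$, we have $r\log\eta\le E(r)<0$, and we set $E(0)=0$. The function $E$ is nonincreasing. Applying (1) to concatenations $x^iy^j$ shows that it is convex.

Let $n_D=\lceil(D^2/T)^{1/3}\rceil$ and $d=\lceil D/n_D\rceil$. The policy $\pi_x$ works in rounds. In each round it idles for $d$ slots and then attempts with gaps $xxx\cdots$ until it succeeds or exhausts the budget.

**Proposition 1 (Reduction to patterns).** *Every policy has $R\ge\eta\,c(0)e^{DE(r)}$. Uniformly over patterns with $|x|\le n_D$,*
$$D^{-1}\log R(\pi_x)\le\log\sigma(x)/\ell_r(x)+o(1).$$
*Consequently, $D^{-1}\log R^*\to E(r)$.*

*Proof.* Condition on any randomization. As long as they all fail, the attempts in the first $D$ slots follow a fixed *initial pattern* $x$ with $\ell_r(x)\le D$. Thus $R\ge c(0)Z(x)\ge\eta\,c(0)e^{DE(r)}$. With fewer than two such attempts, $R\ge c(0)$.

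The policy $\pi_x$ starts at most $K=\lfloor T/d\rfloor+1$ rounds, and $n_DK=o(D)$. A violation requires either exhaustion of the budget or a round whose first $D$ slots contain no success. The total number of failed attempts is then at least
$$J=\min\Big\{B-K,\ |x|\Big\lfloor\frac{D-d-1}{\|x\|}\Big\rfloor\Big\}=\frac{D|x|}{\ell_r(x)}-o(D).$$
Let $\theta=\sigma(x)^{1/|x|}\ge\eta$. Given the past, the first $j$ attempts of a round all fail with probability at most $\eta^{-1-|x|}\theta^j$, by (1). Summing over the ways to distribute $J$ failures among the rounds gives
$$R(\pi_x)\le\binom{J+K}{K}\eta^{-(1+n_D)K}\theta^J=e^{o(D)}\theta^J.\qquad∎$$

## III. Order of the Gaps: One Sign Decides

The two matrix lemmas of this section have close relatives in the theory of matrix pairs [7]–[11]. We prove the forms needed here directly.

### A. Periodic Time Sharing

**Lemma 2 (Products and signature).** *Let $W,N^{(1)},\dots,N^{(n)}$ be any symmetric nonnegative $2\times2$ matrices. If $\det W\le0$, then*
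$$\operatorname{sp}\prod_iWN^{(i)}\ge\prod_i\operatorname{sp}\big(WN^{(i)}\big).$$
*If $\det W\ge0$, the reverse inequality holds.*

*Proof.* By continuity, assume that $W$ is positive and invertible and that each $M_i=N^{(i)}W$ has real eigenvalues $s_i>|s_i'|$. Every $M_i$ is self-adjoint for the form $q(v)=v^\top Wv$. Its eigenvectors $e_i\ge0$ and $e_i'$ are therefore orthogonal for this form. Since $q(e_i)>0$, the sign of $q(e_i')$ is that of $\det W$. For $v=\alpha e_i+\beta e_i'$,
$$q(M_iv)-s_i^2q(v)=-(s_i^2-s_i'^2)\,\beta^2q(e_i').\tag{2}$$
Apply (2) successively, starting from a nonnegative Perron vector $v$ of $M_1\cdots M_n$, and divide by $q(v)>0$. ∎

For $\rho\ne\rho_{\rm nom}$, identity (2) applies directly to the channel matrices. If $Q_g$ and $Q_h$ do not commute, then $e_g$ and $e_h$ are not parallel, so at least one of two successive steps with gaps $g,h$ is strict. For $\rho>\rho_{\rm nom}$, this gives $\sigma(gh)<\sigma_g\sigma_h$. For $\rho<\rho_{\rm nom}$, compactness of the nonnegative directions gives a $\delta>0$ such that
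$$\sigma(x)\ge e^{\delta k}\prod_i\sigma_{g_i}\tag{3}$$
whenever $x$ contains $k$ disjoint factors $gh$ or $hg$.

Consider the convex hull of the origin and the points $(1/g,\,g^{-1}\log\sigma_g)$, $g\ge1$. Let $E_{\rm per}(r)$ be its least ordinate at an abscissa of at most $r$. The generating set is compact and planar, so two of its points suffice to attain this value. Thus $E_{\rm per}$ is the best exponent obtained by time sharing between two constant gaps, with idling allowed.

**Theorem 1 (Sign law).** *The following hold throughout the compatible class, for every pattern $x=g_1\cdots g_n$.*

*(i) If $\rho\le\rho_{\rm nom}$, then $\sigma(x)\ge\prod_i\sigma_{g_i}$, and $E(r)=E_{\rm per}(r)$ for all $r$.*

*(ii) If $\rho>\rho_{\rm nom}$, then $\sigma(x)\le\prod_i\sigma_{g_i}$. Moreover, $E(r)<E_{\rm per}(r)$ whenever the latter is attained with positive weights on two gaps $g,h$ whose matrices do not commute.*

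*Proof.* The product inequalities follow from Lemmas 1 and 2. Applying (1) to $g^ih^j$ gives $E\le E_{\rm per}$.

In case (i), suppose $x$ has $n_g$ gaps of length $g$. The weights $gn_g/\ell_r(x)$ sum to at most one. They define a point of the hull with abscissa at most $r$ and ordinate at most $\log\sigma(x)/\ell_r(x)$. Hence $E\ge E_{\rm per}$.

In case (ii), replace $g^ih^j$ by $(gh)^kg^{i-k}h^{j-k}$ with $k=\min\{i,j\}$, and use (1) and $\sigma(gh)<\sigma_g\sigma_h$. ∎

### B. Balanced Interleaving

Above the fitted persistence, mixing helps, and it remains to find the best mixture. The next proof combines a determinant identity with the uncrossing argument of Aubry and Le Daeron [13].

**Lemma 3 (Balanced order).** *Let $W,N^{(0)},N^{(1)}$ be symmetric nonnegative $2\times2$ matrices with nonnegative determinants. Among binary words $a_1\cdots a_n$ with $k$ ones, $\operatorname{sp}\prod_iWN^{(a_i)}$ is minimized by $a_i=\lfloor ik/n\rfloor-\lfloor(i-1)k/n\rfloor$.*

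*Proof.* By continuity, assume that all entries and determinants are positive. Encode a word of any length $m$ by its path $h(i)=a_1+\dots+a_i$, and let
$$F(h)=\log\mathbf 1^\top N^{(a_1)}WN^{(a_2)}\cdots WN^{(a_m)}\mathbf 1.$$
Replacing $01$ by $10$ raises $h$ at one index. Two available raises act on disjoint factors. The four resulting values of $e^F$ have the form $v^\top C_1HC_2v'$, where $C_1,C_2\in\{C,C^\top\}$, $C=N^{(0)}WN^{(1)}$, the vectors $v,v'$ are positive, and $\det H>0$. With $\kappa=C(0,1)-C(1,0)$, we have $\det[Cv,C^\top v]=\kappa\,v^\top Cv$. Therefore
$$\begin{aligned}&(v^\top CHCv')(v^\top C^\top HC^\top v')-(v^\top CHC^\top v')(v^\top C^\top HCv')\\&\qquad=-\kappa^2\det H\,(v^\top Cv)(v'^\top Cv')\le0.\end{aligned}$$

Two paths $h,h'$ with common endpoints are reached from their pointwise minimum by single raises on disjoint sets of indices. Summing the logarithmic form of this inequality over the resulting grid of paths yields
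$$F(h\wedge h')+F(h\vee h')\le F(h)+F(h').\tag{4}$$

Now consider paths on $\mathbb Z$ with $h(i+n)=h(i)+k$, and take the log spectral radius of one period as the cost. Two crossing paths agree at some index, and hence periodically. Applying (4) to $m$ periods and letting $m\to\infty$ proves (4) for this cost. If two minimizers cross, their minimum and maximum are thus minimizers too.

Choose a minimizer for which $h(i)-ik/n$ has the least variance over a period. Uncrossing two paths preserves the sum of their means and the sum of their second moments, but moves the means strictly apart. It therefore lowers the sum of the variances. Hence $h$ crosses none of its integer translates $h(\cdot+j)-l$.

It follows that, for each $j$, the difference $h(i+j)-h(i)$ takes at most two values, which are consecutive. It thus differs from its mean $jk/n$ by less than one. If $i_0$ maximizes $h(i)-ik/n$, then $h(i_0+j)-h(i_0)=\lfloor jk/n\rfloor$. ∎

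## IV. Optimal Schedules: One Bit Suffices Near the Fit

### A. Reduction to Two Gaps

Lemma 3 orders two given gaps, whereas a scheduler may use any number of gap lengths. For a positive integer $G$, call a channel *$G$-regular* if it has the following properties.

- **(R1)** For all $n\ge1$ and $s\ge Gn$, some permutation of $\operatorname{bal}(n,s)$ minimizes $Z$ among patterns of length $n$ and span at most $s$.
- **(R2)** For all $g\ge\max\{G,2\}$, we have $\det N_g>0$, and $N_gWN_{g+1}$ is not symmetric.

When $W$ is invertible, the last condition says that $Q_g$ and $Q_{g+1}$ do not commute.

**Lemma 4 (Regular channels).** *(i) If $\lambda_0>0$, the fit has a neighborhood $\mathcal U$ in the compatible class in which every channel is $1$-regular. In $\mathcal U$, the sequence $\log\sigma_g$, $g\ge0$, with $\sigma_0=1$, is strictly convex and decreasing.*

*(ii) Every monotone channel is $G$-regular for some $G$.*

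*Proof.* Let $K_g=WN_gW$, a positive matrix tending to $\mathbf 1\mathbf 1^\top$. For possibly empty patterns $x,y$, with $\tilde y$ the reversal of $y$, Lemma 1 gives
$$c(0)Z(xgy)=v^\top K_gv',\qquad v^\top=\mathbf c^\top Q_x,\quad v'^\top=\mathbf c^\top Q_{\tilde y}.\tag{5}$$

Both parts use the same exchange argument. Suppose that lengthening a gap $g$ by one slot always multiplies $Z$ by a factor in an interval $I_g\subset(0,1)$, and that $I_g$ lies strictly below $I_{g+1}$. A minimizer then has span $s$. It cannot contain gaps $g$ and $h\ge g+2$, because moving a slot from $h$ to $g$ would lower $Z$. This gives (R1).

*(i)* At the fit, $P$ has eigenvalues $1,\lambda_0,0,0$. Nearby, it has a simple eigenvalue $\lambda$ close to $\lambda_0$, with a continuous spectral projection. Since $N_g(i,j)=c(0i)P^{g-1}(0i,j0)$,
$$N_g=\mathbf c\mathbf c^\top+\lambda^gY+O\big((\lambda_0/2)^g\big)$$
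uniformly on a neighborhood, with $Y$ continuous in the channel.

At the fit, $W=\mathbf 1\mathbf 1^\top/c(0)$, and every entry of $K_g$ equals $1+\lambda_0^g\,c(1)/c(0)$. Direct computation gives the following values there, the first for $g\ge1$ and the others for $g\ge2$:
$$\begin{aligned}K_g(i,j)K_{g+2}(i',j')-K_{g+1}(i,j)K_{g+1}(i',j')&=\tfrac{c(1)}{c(0)}(1-\lambda_0)^2\lambda_0^g,\\ \det N_g&=\tfrac{c(00)^2c(01)^2}{c(0)c(1)}\lambda_0^{g-2},\\ (N_gWN_{g+1})(0,1)-(N_gWN_{g+1})(1,0)&=c(00)c(01)(1-\lambda_0)\lambda_0^{g-1}.\end{aligned}$$
For every channel, each left side is a polynomial in the matrices $N$ that vanishes when they all equal $\mathbf c\mathbf c^\top$. After division by $\lambda^g$, it therefore converges, uniformly near the fit, to a continuous limit that is positive at the fit. This handles all large $g$ at once, and continuity handles the rest. All three expressions thus stay positive on one neighborhood $\mathcal U$.

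The last two give (R2). Let $I_g$ be the smallest interval containing the four ratios $K_{g+1}(i,j)/K_g(i,j)$. By the first expression, these intervals strictly increase, and they tend to $1$. By (5), the exchange argument applies. Lengthening all gaps of $g^n$ and letting $n\to\infty$ shows that $\sigma_{g+1}/\sigma_g\in I_g$. Together with $\sigma_2>Q_2(0,0)=\sigma_1^2$, this proves the claim about $\log\sigma_g$.

*(ii)* We first find the asymptotics of $N_g$. For a nonincreasing function $f$ of the context,
$$\begin{aligned}Pf(0a)-Pf(1a)={}&[p(1a)-p(0a)][f(a0)-f(a1)],\\ Pf(a0)-Pf(a1)={}&[1-p(a1)][f(00)-f(10)]+p(a0)[f(01)-f(11)]\\&+[p(a1)-p(a0)][f(00)-f(11)].\end{aligned}\tag{6}$$
Hence $P$ preserves the cone of nonincreasing functions modulo constants, and $P^2$ maps its nonzero elements into its interior. By the Perron–Frobenius theorem for cones [14], $P$ has a simple, strictly dominant eigenvalue $\lambda\in(0,1)$ on this quotient, with a strictly decreasing eigenfunction $\phi$. Moreover, $\lambda^{-g}P^gf$ tends to a positive multiple of $\phi$ for every nonzero $f$ in the cone.

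The channel is a limit of increasing functions of independent uniform variables. By Harris's inequality [15], any two nonincreasing functions of finitely many outcomes are therefore nonnegatively correlated. Let $\chi$ indicate that the context ends in $0$. Since $\phi-\epsilon\chi$ is nonincreasing for small $\epsilon>0$, we get $\operatorname{Cov}(\chi,\phi)>0$.

Now write $N_g=\mathbf c\mathbf c^\top+\lambda^gY+o(\lambda^g)$. The matrix $Y$ is symmetric, and its columns are multiples of $(c(00)\phi(00),c(01)\phi(01))^\top$. Its entries sum to a positive multiple of $\operatorname{Cov}(\chi,\phi)$. Hence $Y=zz^\top$ with $\mathbf 1^\top z\ne0$ and $\det[z,\mathbf c]\ne0$. The determinant and the asymmetry in (R2) equal
$$\lambda^g\det[z,\mathbf c]^2+o(\lambda^g)\quad\text{and}\quad\lambda^g(1-\lambda)(\mathbf 1^\top z)\det[z,\mathbf c]+o(\lambda^g).$$
This proves (R2) for large $G$.

Suppose next that all gaps exceed $g_0$. As $g_0\to\infty$, the directions of $v,v'$ in (5) tend uniformly to that of $\mathbf c$. Thus
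$$\frac{v^\top K_gv'}{(\mathbf 1^\top v)(\mathbf 1^\top v')}=1+\lambda^g(A+o(1)),\qquad A=\Big(\frac{\mathbf 1^\top z}{c(0)}\Big)^2.\tag{7}$$
Lengthening $g$ changes $\log Z$ by $-(1-\lambda)\lambda^g(A+o(1))$. Fix $g_0$ so large that the exchange argument applies to these patterns.

It remains to exclude short gaps. For an arbitrary pattern, the left side of (7) is $\Pr(\mathcal E\cap\mathcal F)/(\Pr\mathcal E\Pr\mathcal F)$, where $\mathcal E$ and $\mathcal F$ are the all-loss events before and after the gap. Let $f$ be the probability of $\mathcal F$ given the context ending at its first attempt. This function is nonincreasing, with $f(11)=0$ and $f(00)\ge\Pr\mathcal F$.

Put $\delta_0=\min_a[p(a1)-p(a0)]>0$. By (6), $P^gf-\delta_0^g\Pr(\mathcal F)\chi$ is nonincreasing. Its correlation with $\mathcal E$ is nonnegative, so the ratio is at least $1+c(1)\delta_0^g$. On the other hand, the ratio tends to $1$ as $g\to\infty$, uniformly in $x,y$.

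Consequently, for a large enough $m>g_0$, adding $m$ slots to a gap $g\le g_0$ lowers $Z$, even if they are taken from a gap of at least $2m$. If $s\ge4mn$, every pattern has such a long gap or at least $m$ unused slots. All gaps of a minimizer then exceed $g_0$, which proves (R1). ∎

### B. The Optimal Pattern

Let
$$x^\star(n,s)=\begin{cases}\operatorname{srt}(n,s),&\rho\le\rho_{\rm nom},\\ \operatorname{bal}(n,s),&\rho>\rho_{\rm nom}.\end{cases}$$
This pattern depends on the channel through one bit.

**Theorem 2 (One bit suffices).** *Let the channel be $G$-regular. This holds with $G=1$ in $\mathcal U$, and with some $G$ for every monotone channel.*

*(i) If $T=D$, $B\ge2$, and $G(B-1)\le D-1$, then $x^\star(B-1,D-1)$ has risk at most $\eta^{-3}R^*$.*

*(ii) If $r\le1/G$, then $\pi_x$ with $x=x^\star(n_D,\lfloor n_D/r\rfloor)$ attains the optimal exponent $E(r)$.*

*(iii) If $\rho>\rho_{\rm nom}$, then*
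$$E(n/s)=s^{-1}\log\sigma(\operatorname{bal}(n,s))\qquad(s\ge Gn).\tag{8}$$
*In this case, $E$ is strictly convex on $(0,1/\max\{G,2\})$ and has a corner at every rational $r$ in this interval with $1/r\notin\mathbb N$.*

*Proof.* Let $s\ge Gn$, and let $y^\circ$ be the minimizer in (R1). If $\rho\le\rho_{\rm nom}$, then (1) and Theorem 1(i) give
$$Z(x^\star)\le\eta^{-2}\prod_i\sigma_{g_i}\le\eta^{-2}\sigma(y^\circ)\le\eta^{-3}Z(y^\circ).$$
Otherwise, Lemma 3 applies by (R2) and $\det N_1=0$. It gives $\sigma(x^\star)\le\sigma(y^\circ)$, so $Z(x^\star)\le\eta^{-2}Z(y^\circ)$.

Adding attempts never increases $Z$, so $y^\circ$ is also optimal against patterns with fewer gaps. For $T=D$, the risk of a deterministic policy is $c(0)$ times $Z$ of its initial pattern. This proves (i).

For any fixed pattern $y$, let $k=\lfloor n/(r\ell_r(y))\rfloor$. Then $y^k$ has length at most $n$ and span at most $s=\lfloor n/r\rfloor$. Hence $\sigma(x^\star)\le\eta^{-5}\sigma(y)^k$. Since $\ell_r(x^\star)=n/r$, we obtain $\log\sigma(x^\star)/\ell_r(x^\star)\to E(r)$ as $n\to\infty$. Proposition 1 gives (ii), and $\operatorname{bal}(mn,ms)=\operatorname{bal}(n,s)^m$ gives (8).

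The corners are analogous to those of the length norm in [11]. Let $n,s$ be coprime with $g<s/n<g+1$ and $g\ge\max\{G,2\}$. Then $x=\operatorname{bal}(n,s)$ is a Christoffel word over $\{g,g+1\}$. The Christoffel words of length at least two are exactly the products $uv$ of the pairs generated from $(g,g+1)$ by $(u,v)\mapsto(u,uv)$ and $(u,v)\mapsto(uv,v)$ [16]. Write $x=uv$ in this way. All words $ux^m$ and $x^mv$ are then Christoffel words, and $Q_u,Q_v$ generate the same group as $Q_g,Q_{g+1}$.

Let $U,V$ represent $Q_u,Q_v$ in an eigenbasis of $Q_x$, with the Perron vector first. As $m\to\infty$,
$$\sigma(ux^m)/\sigma(x)^m\to U_{11},\qquad\sigma(x^mv)/\sigma(x)^m\to V_{11}.$$
Suppose $E$ were differentiable at $n/s$. By (8), $\log U_{11}$ and $\log V_{11}$ would be the derivatives of the homogeneous function $(n,s)\mapsto sE(n/s)$ in the directions $(|u|,\|u\|)$ and $(|v|,\|v\|)$. These directions sum to $(n,s)$, so $U_{11}V_{11}=\sigma(x)$.

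Since $UV$ is diagonal, $V_{11}=\sigma(x)U_{22}/\det U$. Thus $U_{12}U_{21}=0$. The matrices $Q_u$ and $Q_x$ then share an eigenvector, and so do $Q_g$ and $Q_{g+1}$. Conjugation by $W^{1/2}$ makes the latter two symmetric, so they commute, contradicting (R2). Finally, a convex function with a dense set of corners is strictly convex. ∎

At an irrational rate in the interval of (iii), no time sharing among finitely many fixed periodic patterns attains $E(r)$. Each such pattern gives a point with rational abscissa on or above a strictly convex, decreasing graph. Two constant gaps thus suffice at the fitted persistence, whereas arbitrarily long periods are needed just above it.

### C. Necessity of the Bit

**Theorem 3 (No common optimal policy).** *Let $\lambda_0>0$, and let $C_-,C_+\in\mathcal U$ have persistences $\rho_-<\rho_{\rm nom}<\rho_+$. If $1/r$ is not an integer, no sequence of policies attains the optimal exponent on both channels, even with feedback and randomization.*

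*Proof.* Let $g=\lfloor1/r\rfloor$. On each channel, Lemma 4(i) provides $\alpha,\beta>0$ with $\log\sigma_h\ge-\alpha-\beta h$. Equality holds for $h\in\{g,g+1\}$, and the excess is bounded away from zero for all other $h$. Hence $E_{\rm per}(r)=-\alpha r-\beta$, attained with positive weights on $g$ and $g+1$. Their matrices do not commute, so $E(r)<E_{\rm per}(r)$ on $C_+$ by Theorem 1(ii).

Suppose some sequence attains both exponents. By Markov's inequality, we may fix its randomization while at most tripling both risks. Let $x$ be the initial pattern. Let $k_1$ count its gaps outside $\{g,g+1\}$, and let $k_2$ be the largest number of disjoint adjacent pairs consisting of $g$ and $g+1$. On $C_-$, inequality (3) gives
$$\log\sigma(x)\ge DE(r)+\delta'(k_1+k_2)$$
for some $\delta'>0$. Thus $k_1+k_2=o(D)$, and $x$ consists of $o(D)$ constant runs. Applying (1) to these runs on $C_+$ gives
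$$\log\sigma(x)\ge\sum_i\log\sigma_{g_i}-o(D)\ge DE_{\rm per}(r)-o(D),$$
a contradiction. ∎

These results also describe the fitted policy $\pi_L$ of [1] for $T=D$ and $\lambda_0>0$. Under the fit, the optimal patterns are exactly the permutations of $\operatorname{bal}(B-1,D-1)$. Breaking ties toward idling, as [1] does, selects the sorted one. In $\mathcal U$, the policy $\pi_L$ is therefore within a factor $\eta^{-3}$ of optimal if $\rho\le\rho_{\rm nom}$. If $\rho>\rho_{\rm nom}$ and $1/r\notin\mathbb N$, this tie-breaking rule costs a factor exponential in $D$.

## V. Numerical Examples and Scope

### A. Schedules over the Compatible Class

The running example of [1] has $(c(00),c(01),c(11))=(0.12,0.08,0.72)$, so $\rho_{\rm nom}=0.6$. At $r=2/3$, sorted gaps reduce the all-loss probability by a factor $\sigma_1\sigma_2$ per three slots. For balanced gaps, the factor is $\sigma(12)=\rho^3+\frac32(1-\rho)^2(1-b)$. Table I compares the two.

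**Table I. Decay per three slots at budget rate $2/3$ (smaller is better)**

| Channel $(\rho,b)$ | Sorted | Balanced | Balanced/sorted |
|---|---|---|---|
| $C_2$ of [1]: $(11/30,\,0.45)$ | 0.159 | 0.380 | 2.39 |
| $C_1$ of [1]: $(0.44,\,0.95)$ | 0.105 | 0.109 | 1.04 |
| Fit: $(0.6,\,0.9)$ | 0.240 | 0.240 | 1 |
| $(0.7,\,0.45)$ | 0.450 | 0.417 | 0.93 |

Relapses change the size of the effect, but by Theorem 1 they cannot change its direction.

All channels with $0.6<\rho\le0.93$ and $0.45\le b<0.9$ are monotone, so Theorem 2 covers each of them at tight budgets. This budget restriction cannot be dropped. At $(\rho,b)=(0.6,0.45)$, we have $(\sigma_1,\sigma_2,\sigma_3)=(0.6,0.58,0.489)$, so $\sigma_1\sigma_3<\sigma_2^2$. Mixing gaps $1$ and $3$ therefore beats the constant gap $2$, and by continuity it does so on nearby monotone channels.

### B. Channels Outside the Class

Consider a stationary Gilbert–Elliott channel with loss probabilities $e_G,e_B$, whose hidden chain has a nonnegative second eigenvalue. A diagonal conjugation turns its transition matrix into a symmetric nonnegative matrix $S$ with $\det S\ge0$. An idle slot contributes the factor $S$, and a failed attempt contributes $S\Delta$, where $\Delta=\operatorname{diag}(e_G,e_B)$.

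Lemma 3 applies with $(W,N^{(0)},N^{(1)})=(S,I,\Delta)$. Among all schedules of period $s$ with $n$ attempts per period, the all-loss probability thus decays fastest for attempts at the times $\lceil js/n\rceil$. Up to a shift, this schedule repeats $\operatorname{bal}(n,s)$.

The one-bit rule agrees with this conclusion. Indeed, $\Pr(0^j)=v^\top(S^{1/2}\Delta S^{1/2})^jv$, where $v$ is the entrywise square root of the stationary law. The Cauchy–Schwarz inequality gives $\Pr(000)/\Pr(00)\ge\rho_{\rm nom}$.

## VI. Conclusion

Near a positively correlated Gilbert fit, the budgeted risk of a second-order channel depends on two real parameters, but one bit identifies a policy with the optimal exponent for missions of $o(D^2)$ slots. At or below the fitted persistence, periodic time sharing attains the optimal exponent throughout the compatible class. Above it, balanced attempts do so near the fit at every budget rate, and on monotone channels at sufficiently small rates. The neighborhood $\mathcal U$ and the threshold $G$ come from limiting arguments and are not quantified here. The remaining channels and budgets above the fitted persistence, longer missions, and higher Markov orders remain open.
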